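\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\avg}{\operatorname{avg}}

\title{Minimax-Optimal Statistical Convergence of Warm-Started Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a robust action-value function is expensive at long horizons, and the existing conformal analysis of transformer warm starts proves only a logarithmic saving. We determine how much a warm start can save under the $R$-contamination model. Let $H=1/(1-\gamma)$ and $h=1/(1-\gamma(1-R))$. The depth $k$ of a prediction is the number of exact Bellman updates after which its error, with discounting factored out, is of order $\epsilon$. We construct a conformal certificate that holds at all times, under any behavior policy, and reaches $\epsilon$ after $\widetilde O(h^2\min\{k,h\}/\epsilon^2)$ samples per state--action pair when $k$ is finite. This can be polynomially smaller than the prediction-free minimax rate $hH^2/\epsilon^2$, which the certificate attains when $k$ is infinite. For $h\ge2$ we prove lower bounds that match at every depth, up to logarithmic factors. Calibration at level $\delta$ needs $O(\log(2h)/\delta)$ tasks, where the earlier bound over $T$ iterations needs about $T/\delta$.
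\end{abstract}

\section{Introduction}
Robust reinforcement learning (RL)~\cite{iyengar,wangzou} needs many samples when the discount factor $\gamma$ is close to one. If tasks come with descriptions, an encoder trained on solved tasks can predict the optimal action-value function $Q^\star$ of a new task before any interaction. We ask how many samples such a prediction saves, and whether the saving can be certified in advance.

Banerjee and Tsukamoto~\cite{source} study this question by conformal prediction. Their main result~\cite[Thm.~2]{source} bounds the error of warm-started robust Q-learning over $T$ iterations with probability $1-\sum_{t\le T}\delta_t$. It uses one quantile per iteration, so a finite bound at total level $\delta$ requires at least $T/\delta-1$ calibration tasks, and it gives no rate for the quantiles. Their explicit bound~\cite[Thm.~1]{source} needs $\widetilde O(H^5/\epsilon^2)$ visits to each state--action pair, where $H=1/(1-\gamma)$. The prediction enters this count only through a logarithm.

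We show that the initial error of a prediction is the wrong quantity to calibrate. The sample cost is set by the number of exact Bellman updates needed to remove that error, because an algorithm that stops after few updates accumulates little noise. Our contributions are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item We give a conformal certificate that holds over an infinite time horizon, uses logarithmically many quantiles, and has an explicit rate (Theorem~\ref{thm:main}). The rate improves on the prediction-free minimax rate by a factor of up to $H$ when $R=0$, and of order $H^2$ for fixed $R>0$.
\item We prove that this rate is optimal for every error profile of the predictor (Theorem~\ref{thm:lower}). In particular, a bound on the initial error alone gives no worst-case acceleration.
\item We prove that the remaining logarithmic division of the failure probability is essentially unavoidable (Theorem~\ref{thm:price}).
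\end{enumerate}
The algorithm is robust Q-learning with a frozen target and replay. Some modification is necessary: Sec.~\ref{sec:inplace} shows that the recursion used in~\cite{source} cannot attain our rate. As in~\cite{source}, the criterion is $\|Q_t-Q^\star\|_\infty$. We do not claim a speed-up for policy learning.

\begin{table}[t]
\centering
\caption{Samples per pair for error $\epsilon$, up to logarithmic factors. Here $h=1/(1-\gamma(1-R))\le\min\{H,1/R\}$.}
\label{tab}
\begin{tabular}{lll}
\hline
Result & Depth of the prediction & Samples\\
\hline
\cite[Thm.~1]{source}, \cite{wangzou} & not used & $H^5/\epsilon^2$\\
Minimax, no prediction & not used & $hH^2/\epsilon^2$\\
\hline
Theorems~\ref{thm:main} and~\ref{thm:lower} & $k\le h$ & $h^2k/\epsilon^2$\\
(upper and lower bounds) & $h<k<\infty$ & $h^3/\epsilon^2$\\
 & $k=\infty$ & $hH^2/\epsilon^2$\\
\hline
\end{tabular}
\end{table}

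\subsubsection*{Related work}
Without predictions, ordinary MDPs have minimax rate $H^3/\epsilon^2$ per pair~\cite{azar,zurek}. For total variation uncertainty, the minimax rate is found in~\cite{shi} and a Q-learning algorithm is analyzed in~\cite{jiao}. For $R$-contamination, the $H^5$ bound is due to~\cite{wangzou}, which builds on~\cite{li}. The rate $hH^2/\epsilon^2$ follows from the ordinary case by a known reduction~\cite{petrik}, and we do not claim it as new.

The idea that a good value estimate shortens the planning horizon appears in~\cite{sun,hurl}, which are the closest precedents for our algorithm. Short horizons are used as regularizers in~\cite{jiang}, and~\cite{laidlaw} measures the difficulty of an MDP by a number of value iteration steps. Our analysis also parallels early stopping under source conditions~\cite{yao}. Predicted action values are used to reduce regret in~\cite{golowich}, and predicted kernels to reduce sample complexity in~\cite{lyu}. To our knowledge, matching bounds in terms of the depth of a predicted action-value function are new.

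On the certification side, a single conformal score for a whole trajectory is a known way to avoid a union bound over time~\cite{cleaveland}. Calibrated guarantees for optimization algorithms are given in~\cite{sambharya,clarke}. These works do not give rates for RL. Anytime envelopes and stopping rules for RL that are valid on each individual MDP appear in~\cite{bonnerjee,xia}. Remark~\ref{rem:needcal} shows that certificates of that kind cannot attain our rate, even when the prediction is exact.

\section{Preliminaries}
\subsection{Robust Markov Decision Processes}
Let $\mathcal S$ and $\mathcal A$ be finite, and let $\Z=\mathcal S\times\mathcal A$. The reward $r:\Z\to[0,1]$, the discount factor $\gamma\in(0,1)$ and the level $R\in[0,1]$ are known. The nominal kernel $P$ is unknown. An adversary may replace each row $P_z$ by $(1-R)P_z+Rq$ for any distribution $q$. Put
\begin{gather*}
\beta=\gamma(1-R),\qquad h=\tfrac1{1-\beta},\qquad H=\tfrac1{1-\gamma},\\
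H_k=\textstyle\sum_{j=0}^{k-1}\gamma^j\le k,\qquad H_\infty=H.
\end{gather*}
For a table $Q\in\mathbb R^{\Z}$, write $V_Q(s)=\max_aQ(s,a)$ and $\spn(Q)=\max Q-\min Q$. All norms are sup norms. The optimal robust action-value function $Q^\star$ is the fixed point of~\cite{iyengar,wangzou}
\begin{equation}\label{eq:T}
\T Q=r+\beta PV_Q+\gamma R\min V_Q .
\end{equation}
The last term is the same at all pairs, and $\beta+\gamma R=\gamma$. Hence, for every kernel and all tables $Q,Q'$,
\begin{gather}
\gamma\min(Q-Q')\le\T Q-\T Q'\le\gamma\max(Q-Q'),\label{eq:mono}\\
\spn(\T Q-\T Q')\le\beta\spn(Q-Q'),\label{eq:span}\\
\gamma\min Q\le\T Q\le1+\gamma\max Q.\label{eq:range}
\end{gather}
Also $\spn(\T Q)\le1+\beta\spn(Q)$. Thus $\T$ preserves the condition $\spn(Q)\le h$, and $\spn(Q^\star)\le h$.

Let $Q^\circ$ and $V^\circ$ be the optimal value functions of the ordinary MDP $(P,r)$ with discount factor $\beta$. Substitution in~\eqref{eq:T} verifies the reduction (cf.~\cite[App.~F]{petrik})
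\begin{equation}\label{eq:shift}
Q^\star=Q^\circ+\gamma RH\min V^\circ .
\end{equation}

\subsection{Robust Q-Learning with a Frozen Target}
At each time a pair $z$ is chosen by an arbitrary rule that depends on the past, and a next state $s'\sim P_z$ is observed. This covers a single trajectory, episodes with resets, and $\epsilon$-greedy exploration. We realize the process in the usual way: the $j$th visit to $z$ reveals the entry $X_{z,j}$ of an array of independent draws $X_{z,j}\sim P_z$.

Let $n_t$ be the largest power of two such that every pair has been visited $n_t$ times by time $t$, with $n_t=0$ if some pair is unvisited. Our bounds are stated in terms of this observable count. For comparison with~\cite{source}, an ergodic behavior chain with mixing time $t_{\rm mix}$ and least stationary probability $\mu_{\min}$ has $n_t\ge\mu_{\min}t/4$ with high probability after $\widetilde O(t_{\rm mix}/\mu_{\min})$ steps~\cite{li}.

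Robust Q-learning~\cite{wangzou} applies the update
\begin{align}
Q(z)\leftarrow{}&(1-\alpha)Q(z)\nonumber\\
&+\alpha\big(r(z)+\beta V(s')+\gamma R\min V\big)\label{eq:ql}
\end{align}
with $V=V_Q$. A \emph{sweep} holds $V$ fixed at its initial value and applies~\eqref{eq:ql} to the first $n$ samples of every pair, with $\alpha=1/j$ on the $j$th sample. It computes $\widehat\T_nQ$, where $\widehat\T_n$ is~\eqref{eq:T} for the empirical kernel of these samples.

\subsection{Transformer Encoders}
A \emph{task} consists of $P$, $r$ and a specification $\mathscr L$. All tasks share $\mathcal S,\mathcal A,\gamma,R$. An encoder with frozen parameters $\theta$, such as the one in~\cite{source}, maps $\mathscr L$ to a table $Q_\theta$. We assume only that
\[
\spn(Q_\theta)\le h .
\]
To enforce this, clip an output $Q$ of larger span to $[c-h/2,c+h/2]$, where $c=(\max Q+\min Q)/2$. Clipping does not increase the error $e=\|Q-Q^\star\|$, because $Q^\star\le\min Q+e+h\le c+h/2+e$, and symmetrically $Q^\star\ge c-h/2-e$.

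We write $\hQ_n^k=\widehat\T_n^kQ_\theta$ for the result of $k$ sweeps, and $\hQ_n^\infty$ for the fixed point of $\widehat\T_n$.

\subsection{Conformal Prediction and Concentration}
The \emph{conformal quantile at level $\delta$} of $Y_1,\dots,Y_N$ is the $\lceil(1-\delta)(N+1)\rceil$th smallest of $Y_1,\dots,Y_N,\infty$.

\begin{lemma}[Conformal Prediction~\cite{vovk}]\label{lem:cp}
If $Y_1,\dots,Y_{N+1}$ are exchangeable, then $Y_{N+1}$ exceeds this quantile with probability at most $\delta$.
\end{lemma}

\begin{lemma}[{Bernstein~\cite[Thm.~2.10]{blm}}]\label{lem:bern}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with variance at most $v$ and $Y_1-\mathbb EY_1\le b$. For $\iota>0$, with probability at least $1-e^{-\iota}$, their average is at most $\mathbb EY_1+\sqrt{2v\iota/n}+b\iota/(3n)$.
\end{lemma}

\section{Methods}
\subsection{Nonconformity Scores at Every Depth}
For a task and an integer $k\ge0$, define the score
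\begin{equation}\label{eq:score}
e_k=\gamma^{-k}\|\T^kQ_\theta-Q^\star\| .
\end{equation}
Only $e_0$ is used in~\cite[Lemma~3]{source}. The factor $\gamma^{-k}$ removes the contraction that every initialization enjoys. The next lemma shows that one score controls all large depths.

\begin{lemma}\label{lem:score}
The sequence $e_k$ is nonincreasing. With $e_\infty=\lim_ke_k$, every finite $k$ satisfies
\[
\|\T^kQ_\theta-Q^\star\|\le\min\{e_k,\ e_\infty+2h\beta^k\}.
\]
\end{lemma}
\begin{proof}
Monotonicity follows from~\eqref{eq:mono}, and the first bound is immediate. Let $E_k=\T^kQ_\theta-Q^\star$. For $l\ge k$, \eqref{eq:mono} gives $\gamma^{l-k}\min E_k\le\min E_l\le\gamma^le_l$. Letting $l\to\infty$ yields $\min E_k\le e_\infty$. In the same way, $\max E_k\ge-e_\infty$. Hence $\|E_k\|\le e_\infty+\spn(E_k)$, and $\spn(E_k)\le\beta^k\spn(E_0)\le2h\beta^k$ by~\eqref{eq:span}.
\end{proof}

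We therefore calibrate at few depths. Let
\[
J=\lceil\log_2h\rceil,\quad\mathcal K=\{0,1,2,4,\dots,2^J\},\quad K=J+3 .
\]
For each of the $K$ indices $k\in\mathcal K\cup\{\infty\}$, let $q_k$ be the conformal quantile at level $\delta/K$ of the scores $e_k$ of $N$ calibration tasks. Like the labels $Q^\star$, these scores come from dynamic programming on the calibration tasks. Remark~\ref{rem:data} replaces them by scores computed from sampled transitions alone.

A \emph{profile} is a sequence $b_0\ge b_1\ge\dots\ge0$, with limit $b_\infty$. Its \emph{depth} at tolerance $\epsilon$ is
\[
k_b(\epsilon)=\inf\{k\in\{0,1,2,\dots\}:b_k\le\epsilon\},
\]
with $\inf\emptyset=\infty$. The sample cost of a depth will be described by
\[
\Gamma(k)=h^2\min\{k,h\}\quad(k<\infty),\qquad\Gamma(\infty)=hH^2 .
\]

\subsection{Certified Acceleration of Robust Q-Learning}
We first bound the noise accumulated in $k$ sweeps. The proof encloses the empirical iterates between quadratic perturbations of the exact ones. The quadratic term plays the role of the total variance argument of~\cite{azar}. Deterministic Bellman envelopes are also used in~\cite{peng}.

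\begin{theorem}[Noise of $k$ Sweeps]\label{thm:noise}
Fix a table $Q^0$ with $\spn(Q^0)\le h$, integers $k,n\ge1$, and $\iota>0$. Let $\hP_0,\dots,\hP_{k-1}$ be kernels whose rows are empirical distributions of $n$ independent draws from the corresponding rows of $P$. The kernels may be dependent or identical. Let $\hQ^0=Q^0$, and obtain $\hQ^{j+1}$ from $\hQ^j$ by~\eqref{eq:T} with kernel $\hP_j$. With probability at least $1-2|\Z|ke^{-\iota}$,
\begin{equation}\label{eq:omega}
\|\hQ^k-\T^kQ^0\|\le\omega_k:=3\sqrt{hH_k(h+H_k)\,\iota/n}.
\end{equation}
Also, $\|\hQ_n^\infty-Q^\star\|\le\omega_\infty$ with probability at least $1-2|\Z|e^{-\iota}$.
\end{theorem}
\begin{proof}
Set
\[
\lambda=\frac32\sqrt{\frac{H_k\iota}{nh(h+H_k)}},\qquad\eta=\frac{9\iota}{4\lambda n},
\]
so that $\lambda h(h+H_k)=H_k\eta=\omega_k/2$. By~\eqref{eq:range}, both tables in~\eqref{eq:omega} take values in $[\gamma^k\min Q^0,\gamma^k\max Q^0+H_k]$, an interval of length at most $h+H_k$. This proves the claim if $2\lambda h>1$. Assume from now on that $2\lambda h\le1$.

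\emph{Envelopes.} Let $Q^j=\T^jQ^0$, $V^j=V_{Q^j}$, $m_j=\min V^j$ and $W_j=V^j-m_j\in[0,h]$. Define
\[
f_j^\pm(x)=x\mp\lambda(x-m_j)_+^2 ,
\]
applied entrywise. Both functions fix $m_j$. Both are nondecreasing and $2$-Lipschitz on $(-\infty,m_j+h]$, which contains all entries of $Q^j$.

\emph{Concentration.} Fix $j<k$, a pair $z$ and a sign, and let $v$ be the variance of $W_j$ under $P_z$. The vector $f_j^\pm(V^j)$ is deterministic. It has span at most $3h/2$ and variance at most $4v$. By Lemma~\ref{lem:bern}, with probability at least $1-e^{-\iota}$,
\[
\pm(\hP_j-P)_zf_j^\pm(V^j)\le\sqrt{8v\iota/n}+\tfrac{h\iota}{2n}\le\lambda v+\eta .
\]
Here we used $\sqrt{8v\iota/n}\le\lambda v+2\iota/(\lambda n)$ and $h\le1/(2\lambda)$. Since
\[
P_zf_j^\pm(V^j)=P_zV^j\mp\lambda\big(v+(P_zW_j)^2\big),
\]
the variance cancels. On the intersection of these $2|\Z|k$ events we therefore have, entrywise,
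\begin{equation}\label{eq:conc}
\pm\big(\hP_jf_j^\pm(V^j)-PV^j\big)\le\eta-\lambda(PW_j)^2 .
\end{equation}

\emph{Growth of the quadratic term.} We have $Q^{j+1}=r+\beta PW_j+\gamma m_j$. Thus $m_{j+1}\ge\gamma m_j$ and $Q^{j+1}-m_{j+1}\le1+\beta PW_j$. Writing $1=(1-\beta)h$ and using convexity of the square,
\begin{equation}\label{eq:quad}
(Q^{j+1}-m_{j+1})_+^2\le h+\beta(PW_j)^2 .
\end{equation}

\emph{Induction.} Let $c_0=\lambda h^2$ and $c_{j+1}=\gamma c_j+\eta+\lambda h$. We claim that, for both signs and all $j\le k$,
\begin{equation}\label{eq:ind}
\pm\big(\hQ^j-f_j^\pm(Q^j)\big)\le c_j .
\end{equation}
For $j=0$ the left side is $\lambda(Q^0-m_0)_+^2\le c_0$. Suppose that~\eqref{eq:ind} holds for some $j<k$, and let $\widehat V^j=V_{\hQ^j}$. Nondecreasing functions commute with maxima and minima, so
\[
\pm\big(\widehat V^j-f_j^\pm(V^j)\big)\le c_j,\qquad\pm(\min\widehat V^j-m_j)\le c_j .
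\]
By~\eqref{eq:T}, \eqref{eq:conc} and then~\eqref{eq:quad},
\begin{align*}
\pm(\hQ^{j+1}-Q^{j+1})&\le\gamma c_j+\beta\eta-\lambda\beta(PW_j)^2\\
&\le c_{j+1}-\lambda(Q^{j+1}-m_{j+1})_+^2 .
\end{align*}
This is~\eqref{eq:ind} for $j+1$. It follows that
\[
\|\hQ^k-Q^k\|\le c_k\le\lambda h^2+H_k(\eta+\lambda h)=\omega_k .
\]

For the last claim, take $Q^0=Q^\star$, use the same empirical kernel at every step, and replace $H_k$ by $H$. The events~\eqref{eq:conc} no longer depend on $j$, so there are only $2|\Z|$ of them. The argument gives $\|\hQ^j-Q^\star\|\le\omega_\infty$ for all $j$, and $\hQ^j\to\hQ_n^\infty$.
\end{proof}

The algorithm balances this noise against the calibrated bias. Fix $\delta,\phi\in(0,1)$. For $n=2^i$ with $i\ge0$, let
\[
d_n=i\lceil h\rceil,\qquad\iota_n=\log\big(4|\Z|h(i+2)^3/\phi\big),
\]
and let $\omega_k(n)$ be the quantity in~\eqref{eq:omega} with $\iota=\iota_n$. Consider the following candidates and radii:
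\begin{equation}\label{eq:cand}
\begin{array}{ll}
\hQ_n^k\ \ (k\in\mathcal K):&q_k+\omega_k(n),\\[2pt]
\hQ_n^{d_n}:&q_\infty+2h/n+\omega_{d_n}(n),\\[2pt]
\hQ_n^\infty:&\omega_\infty(n).
\end{array}
\end{equation}
Let $U(n)$ be the smallest radius. At time $t$ the algorithm outputs the corresponding candidate $Q_t$ for $n=n_t$. While $n_t=0$ it outputs $Q_\theta$, with $U(0)=q_0$. The function $U$ and the numbers of sweeps are known before the new task is seen.

\begin{theorem}[Optimal Statistical Convergence]\label{thm:main}
\mbox{}

(i) Suppose that the $N$ calibration tasks and the new task are exchangeable. Then, under any sampling rule,
\begin{equation}\label{eq:cover}
\PP\big(\forall t\ge0:\ \|Q_t-Q^\star\|\le U(n_t)\big)\ge1-\delta-\phi .
\end{equation}
For every power of two $n$, with $\tau_n=6\sqrt{\iota_n/n}$,
\begin{align}
U(n)\le\min\Big\{&\min_{k\in\mathcal K}\big(q_k+h\sqrt k\,\tau_n\big),\nonumber\\
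&q_\infty+h^{3/2}\log_2(2n)\,\tau_n,\ \ H\sqrt h\,\tau_n\Big\}.\label{eq:width}
\end{align}
All quantiles are finite once $N\ge K/\delta-1$.

(ii) Suppose that the tasks are i.i.d., and that a profile $b$ satisfies $\PP(e_k>b_k)\le\delta/(4K)$ for each $k\in\mathcal K\cup\{\infty\}$. Let $\xi\in(0,1)$ and $N\ge12(K/\delta)\log(K/\xi)$. With probability at least $1-\xi$ over the calibration tasks, $U(n)\le\epsilon$ for every $\epsilon>0$ and every power of two $n$ such that
\begin{equation}\label{eq:rate}
n\ge288\,\iota_n\log_2^2(2n)\;\frac{\Gamma(k_b(\epsilon/2))}{\epsilon^2}.
\end{equation}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:cp} and a union bound, with probability at least $1-\delta$ the new task has $e_k\le q_k$ for all $k\in\mathcal K\cup\{\infty\}$.

Next, condition on the new task and fix $n=2^i$. Apply Theorem~\ref{thm:noise} at each nonzero depth in~\eqref{eq:cand}. Since $2^J<2h$ and $d_n\le2hi$, the failure probabilities sum to at most
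\[
2|\Z|\big((2^{J+1}-1)+d_n+1\big)e^{-\iota_n}\le\frac{\phi}{(i+2)^2}.
\]
The sum over $i\ge0$ is less than $0.65\phi$. These events depend only on the task and the array $(X_{z,j})$, so the sampling rule plays no role.

On the intersection of the good events, Lemma~\ref{lem:score} and the triangle inequality put every candidate within its radius of $Q^\star$, for all $n$. For the second line of~\eqref{eq:cand} we use $\beta^{d_n}\le e^{-d_n/h}\le1/n$. This proves~\eqref{eq:cover}.

For $k\in\mathcal K$ we have $H_k\le k<2h$, so $\omega_k(n)\le h\sqrt k\,\tau_n$. Since $H_{d_n}\le2hi$ and $\iota_n\ge1$,
\[
2h/n+\omega_{d_n}(n)\le\big(2+3(2i+1)\big)\sqrt{h^3\iota_n/n},
\]
and $6i+5\le6\log_2(2n)$. Finally, $h\le H$ gives $\omega_\infty(n)\le H\sqrt h\,\tau_n$. This proves~\eqref{eq:width}. The finiteness claim follows from the definition of the quantile.

(ii) Let $\delta'=\delta/K$, and note that $\delta'N\ge1$. If $q_k>b_k$, then at least $\lfloor\delta'(N+1)\rfloor\ge\delta'N/2$ calibration scores exceed $b_k$. Their number is dominated by a binomial variable of mean $\delta'N/4$. By Chernoff's bound, this event has probability at most $e^{-\delta'N/12}\le\xi/K$. Hence, with probability at least $1-\xi$, we have $q_k\le b_k$ at all $K$ indices.

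Let $k=k_b(\epsilon/2)$ and assume~\eqref{eq:rate}. If $k\le h$, choose $k'\in\mathcal K$ with $k\le k'\le2k$. Then $U(n)\le\epsilon/2+h\sqrt{2k}\,\tau_n\le\epsilon$. If $h<k<\infty$, then $q_\infty\le\epsilon/2$, and the second term of~\eqref{eq:width} is at most $\epsilon$. If $k=\infty$, the third term is at most $\epsilon$.
\end{proof}

Stopping when $U(n_t)\le\epsilon$ is thus a pre-certified rule. It needs no knowledge of $b$, $\mu_{\min}$ or $t_{\rm mix}$. If $R>0$ and the depth is finite, it uses $\widetilde O(R^{-3}\epsilon^{-2})$ samples per pair, however close $\gamma$ is to one. By comparison, the bound of~\cite[Thm.~2]{source} contains a contracting term that is at least $H\gamma^te_0$.

\begin{remark}[Calibration from transitions alone]\label{rem:data}
Part (i) needs neither the kernels nor the labels $Q^\star$ of the calibration tasks. Given $m$ samples per pair of each task, with $m$ a power of two, use the scores
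\[
\tilde e_k=\gamma^{-k}\big(\|\hQ_m^k-\hQ_m^\infty\|+\omega_k(m)+\omega_\infty(m)\big)
\]
and $\tilde e_\infty=\tilde e_{d_m}$. The tasks together with their sample arrays are exchangeable, so Lemma~\ref{lem:cp} applies to these scores. On the noise event in the proof, the new task has $e_k\le\tilde e_k$ at all $K$ indices. Hence part (i) holds with the new quantiles.
\end{remark}

\begin{remark}[Learning without replay]
Theorem~\ref{thm:noise} allows $n$ fresh samples per pair in each sweep, as in phased Q-learning~\cite{kearns}. This version is model-free and uses $O(|\Z|)$ memory. For $k\in\mathcal K$, its error after $k$ sweeps is at most $q_k+\omega_k$ with probability at least $1-\delta/K-2|\Z|ke^{-\iota}$. If $q_k\le\epsilon/2$, it uses $\widetilde O(h^2k^2/\epsilon^2)$ samples per pair, a factor $k$ more than with replay.
\end{remark}

\subsection{Optimality}
In this subsection an estimator sees $Q_\theta$, $r$ and $n$ samples of every pair. It may be randomized and may know the task distribution, so i.i.d.\ calibration tasks give it no further information.

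We use Le Cam's two-point method~\cite{tsybakov}. Suppose that two tasks share $r$ and $Q_\theta$, and that their kernels differ in one row, with Kullback--Leibler divergence $D$. By Pinsker's inequality, the laws of the data are within $\sqrt{nD/2}$ in total variation. If the two tables $Q^\star$ are more than $2\epsilon$ apart, then the probabilities $F,F'$ of an error above $\epsilon$ on the two tasks satisfy
\begin{equation}\label{eq:lecam}
F+F'\ge1-\sqrt{nD/2}.
\end{equation}

To treat every profile we need hard tasks on which value iteration ends \emph{exactly} after $k$ steps. We obtain them by adding a safe action to a self-loop construction of the kind used in~\cite{azar}.

\begin{lemma}\label{lem:hard}
Let $h\ge2$, $|\mathcal S|\ge L+2$ and $|\mathcal A|\ge2$. For $1\le j\le L$, fix an integer $1\le k_j\le\lceil h\rceil$ and $0<\Delta_j\le h/16$. There are tasks $M_0,\dots,M_L$ with a common reward and the common prediction $Q_\theta=Q^\star(M_0)$ such that, for $j\ge1$,
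\[
\Delta_j\le e_0(M_j)\le2\Delta_j,\qquad e_{k_j}(M_j)=0,
\]
and $M_j$ differs from $M_0$ in one row, with divergence at most $384\Delta_j^2/(k_jh^2)$.
\end{lemma}
\begin{proof}
Take states $x_1,\dots,x_L$ with reward $1/2$, an absorbing state $g$ with reward $1$, and an absorbing state $o$ with reward $0$. Any further states are copies of $o$. At $x_j$, one \emph{loop} action stays with probability $1-p$, moves to $g$ with probability $p(1+u)/2$, and moves to $o$ with probability $p(1-u)/2$. The parameters $p,u$ depend on $j$. The other actions move to $g$ or $o$ with equal probability.

The nonnegative tables that equal $0$ at $o$ and its copies and $h$ at $g$ form a closed set that is invariant under $\T$. On this set $\min V_Q=0$, so $\T$ acts on each $x_j$ separately. If $V_Q(x_j)=h/2+y$, then $\T Q$ equals $h/2+\kappa y+w$ at the loop action and $h/2$ at the others, where
\[
\kappa=\beta(1-p),\qquad w=\beta puh/2 .
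\]
The loop entry of $Q^\star$ is therefore $h/2+w/(1-\kappa)$ if $w\ge0$, and $h/2+w$ if $w<0$.

Drop the index $j$. If $k\ge2$, let $p=1/(k-1)$ and $y_0=\Delta$. If $k=1$, let $p=1$ and $y_0=0$. Then $1/h\le p\le2/k$, and $1-\kappa=1/h+\beta p\le2p$. At $x_j$, choose $u$ so that $w=-p\Delta$ in $M_j$, and $w=(1-\kappa)y_0$ in all other tasks. Since $\beta\ge1/2$, the two values $u,u'$ lie in $[-4\Delta/h,8\Delta/h]\subset[-\frac12,\frac12]$.

In $M_j$ the prediction errs only at this loop entry, by $y_0+p\Delta\in[\Delta,2\Delta]$. Value iteration starts at $y=y_0$ and maps $y$ to $\max\{0,\kappa y-p\Delta\}$. Thus $y=0$ after $k-1$ steps, and $\T^kQ_\theta=Q^\star$. Finally, the divergence is at most the $\chi^2$ divergence, which is at most
\[
\tfrac43p(u-u')^2\le192p\Delta^2/h^2\le384\Delta^2/(kh^2).
\]
\end{proof}

\begin{theorem}[Lower Bound for Every Profile]\label{thm:lower}
Let $h\ge2$, $|\mathcal S|\ge3$, $|\mathcal A|\ge2$ and $0<\epsilon\le h/48$. For every profile $b$ there is a task distribution with $e_k\le b_k$ for all $k$ almost surely, on which any estimator with error at most $\epsilon$ with probability at least $3/4$ needs
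\[
n\ge\frac{\Gamma(k_b(6\epsilon))}{7000\,\epsilon^2}.
\]
\end{theorem}
\begin{proof}
Let $k=k_b(6\epsilon)$. The case $k=0$ is trivial. Otherwise we use the uniform distribution on two tasks whose tables $Q^\star$ are at least $3\epsilon$ apart. The assumed accuracy and~\eqref{eq:lecam} then force $n\ge1/(2D)$.

Let $k<\infty$. Apply Lemma~\ref{lem:hard} with $L=1$, $k_1=\min\{k,\lceil h\rceil\}$ and $\Delta_1=3\epsilon$. By Lemma~\ref{lem:score}, both tasks have $e_l\le6\epsilon<b_l$ for $l<k$, and $e_l=0$ for $l\ge k$. We get $n\ge k_1h^2/(6912\epsilon^2)$.

Let $k=\infty$, so that $b_l>6\epsilon$ for all finite $l$. Take one state $x$ with reward $0$, and make all other states absorbing with reward $1$. One action moves from $x$ to a fixed absorbing state with probability $p_u=(1+u)/(2h)$, where $u\in[0,1]$, and otherwise stays. The other actions stay at $x$. With $\nu_u=\beta(1+u)/2$, we have $\min V^\circ=V^\circ(x)=h\nu_u/(1+\nu_u)$. Since $1+\gamma RH=H/h$, \eqref{eq:shift} gives $V_u^\star(x)=H\nu_u/(1+\nu_u)$. Therefore
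\[
V_u^\star(x)-V_0^\star(x)=\frac{H\nu_0u}{(1+\nu_0)(1+\nu_u)}\ge\frac{Hu}{10}.
\]
By continuity, $\|Q_u^\star-Q_0^\star\|=3\epsilon$ for some $u\le30\epsilon/H<1$. Give the tasks with parameters $0$ and $u$ the prediction $Q_0^\star$. All their scores are at most $3\epsilon$. Since $p_0\le1/4$,
\[
D\le\frac{p_0u^2}{1-p_0}\le\frac{600\epsilon^2}{hH^2},
\]
so $n\ge hH^2/(1200\epsilon^2)$.
\end{proof}

Thus~\eqref{eq:rate} is optimal up to logarithmic factors and a constant factor in the tolerance. Knowing only that $e_0\le q$ corresponds to the constant profile $b_k=q$. For $\epsilon<q/6$ the lower bound is then of order $hH^2/\epsilon^2$, the cost of learning with no prediction.

\begin{remark}[Calibration is necessary]\label{rem:needcal}
Consider a certificate that is correct with probability at least $7/8$ on each of the last two tasks in the proof. Suppose that its radius is at most $\epsilon$ with probability at least $7/8$ on the task $u=0$, where the prediction is exact. The event that the radius is at most $\epsilon$ and the center is within $\epsilon$ of $Q_0^\star$ has probability at least $3/4$ on this task, and at most $1/8$ on the other. Hence $n\ge hH^2/(1200\epsilon^2)$ again.
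\end{remark}

Theorem~\ref{thm:main} divides $\delta$ among $K=O(\log(2h))$ depths, where~\cite{source} divides it among $T$ iterations. We now show that some such division is forced on any method that tracks the optimal rate at all times.

\begin{theorem}[The Price of Uniformity in Time]\label{thm:price}
Let $C\ge1$, $\Lambda=\lceil61C\rceil$ and $L=\lfloor\log h/(2\log\Lambda)\rfloor$. Suppose that $L\ge1$, $|\mathcal S|\ge L+2$, $|\mathcal A|\ge2$ and $0<\delta'\le1/(2L)$. There are a task distribution and a profile $b$, with $\PP(e_k>b_k)\le\delta'$ for every $k$, such that all estimators $\widetilde Q_1,\widetilde Q_2,\dots$ satisfy
\[
\PP\big(\exists n\le h^2:\ \|\widetilde Q_n-Q^\star\|>C\rho_n\big)\ge L\delta'/2,
\]
where $\rho_n=\min_{0\le k\le h}\big(b_k+h\sqrt{k/n}\big)$.
\end{theorem}
\begin{proof}
For $j\ge0$, put $k_j=\Lambda^{2j}$, $\Delta_j=h\Lambda^{-j}/28$ and $n_j=\Lambda^{4j}$. Then $k_L\le h$ and $n_L\le h^2$. Take the tasks of Lemma~\ref{lem:hard}. Give each of $M_1,\dots,M_L$ probability $\delta'$, and give $M_0$ the rest.

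Set $b_0=2\Delta_1$, set $b_k=2\Delta_{j+1}$ for $k_{j-1}\le k<k_j$ and $1\le j\le L$, and set $b_k=0$ for $k\ge k_L$. If $k_{j-1}\le k<k_j$, then $e_k(M_i)=0$ for $i<j$, and $e_k(M_i)\le2\Delta_i\le b_k$ for $i>j$. So only $M_j$ can have $e_k>b_k$. For the remaining $k$, no task does.

Taking $k=k_{j-1}$ gives
\[
\rho_{n_j}\le2\Delta_{j+1}+h\Lambda^{-j-1}=30\Delta_j/\Lambda,
\]
so $C\rho_{n_j}<\Delta_j/2$. The divergence $D_j$ between $M_j$ and $M_0$ satisfies $n_jD_j\le384/784<1/2$. Let $F_j$ be the probability of the event in the theorem on task $M_j$. By~\eqref{eq:lecam} at $n=n_j$, we have $F_0+F_j\ge1/2$. Since $1-L\delta'\ge L\delta'$, the total probability is at least $\delta'\sum_{j=1}^L(F_0+F_j)\ge L\delta'/2$.
\end{proof}

Even if $C$ is allowed to be polylogarithmic in $h$, the number $L$ has order $\log h/\log\log h$. The factor $K$ in the level $\delta/(4K)$ of Theorem~\ref{thm:main}(ii) is therefore optimal up to a factor of order $\log\log h$.

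\section{Analytical Case Studies}
\subsection{Acceleration from an Inaccurate Prediction}
Let $Q_\theta(s,a)=Q^\star(s,a)+\zeta(s)$, where the $\zeta(s)$ are independent, uniform on $\{-q,q\}$, and independent of the MDP. Assume that $\spn(Q^\star)\le h-2q$, so that no clipping occurs. Every entry is wrong by $q$.

Suppose first that $R=0$ and that all transition probabilities are at most $1/B$. Then $e_1=\|P\zeta\|$, and Hoeffding's inequality gives
\[
e_1\le q\sqrt{2\log(2|\Z|/\delta')/B}
\]
with probability at least $1-\delta'$. Take $\delta'=\delta/(4K)$. For any $\epsilon$ at least twice this bound, which may be far below $q$, Theorem~\ref{thm:main} certifies error $\epsilon$ from $\widetilde O(H^2/\epsilon^2)$ samples per pair.

For $R>0$, a similar gain needs no assumption on the kernel. Let $\avg$ denote the average of the entries of a table. Calibrate the extra score $\bar e=|\avg(Q_\theta-Q^\star)|$, with $K+1$ in place of $K$, and call its quantile $\bar q$. Add to~\eqref{eq:cand} the candidate
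\[
\hQ_n^\infty+\avg(Q_\theta-\hQ_n^\infty),\quad\text{with radius }\ \bar q+9\sqrt{h^3\iota_n/n}.
\]
Its error is at most $\bar e+\spn(\hQ_n^\infty-Q^\star)$. By~\eqref{eq:shift}, this span equals the corresponding span for the ordinary MDP with discount factor $\beta$. It is zero if $\beta=0$. Otherwise Theorem~\ref{thm:noise}, with $(\beta,0)$ in place of $(\gamma,R)$, bounds it by $6\sqrt{2h^3\iota_n/n}$. The added failure probability is at most $\sum_{i\ge0}\phi/(2(i+2)^3)<0.11\phi$, so~\eqref{eq:cover} still holds.

Thus any predictor whose \emph{average} signed error is certified to within $\epsilon/2$ gives the rate $\widetilde O(R^{-3}\epsilon^{-2})$. In the example, $\bar e$ has order $q/\sqrt{|\mathcal S|}$.

\subsection{The Need for a Frozen Target}\label{sec:inplace}
Take one state and two actions with rewards $1$ and $0$, so that $Q^\star=(H,H-1)$. The prediction $Q_\theta=(H-1,H)$ has $e_1=0$. If all tasks are of this form and $R>0$, Theorem~\ref{thm:main} certifies error $1/4$ from $\widetilde O(R^{-2})$ samples per pair.

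Now run~\eqref{eq:ql} as in~\cite{source}, with $V=V_Q$ and any constant $\alpha\in(0,1]$, visiting the actions in the order $2,1,2,1,\dots$. With $y=Q-H$ and $\bar y=\max\{y_1,y_2\}$, the updates are
\begin{align*}
y_1&\leftarrow(1-\alpha)y_1+\alpha\gamma\bar y,\\
y_2&\leftarrow(1-\alpha)y_2+\alpha(\gamma\bar y-1),
\end{align*}
starting from $(-1,0)$. Thus $\bar y\le0$ at all times.

Let $j$ be the least integer with $(1-\alpha)^j\le1/2$. Up to and including the $j$th update of action $2$, we have $y_1\le-(1-\alpha)^{j-1}<-1/2$. After that update, $y_2\le-1+(1-\alpha)^j\le-1/2$, so $\bar y\le-1/2$. Each later update replaces $\bar y$ by at most $\gamma\bar y$. Hence
\[
\|Q_t-Q^\star\|\ge|y_1|\ge\gamma^t/2\qquad\text{for all }t .
\]
This recursion needs $\Omega(H)$ steps to reach error $1/4$, whatever $R$ is. No calibration of its iterates can therefore give the rate of Theorem~\ref{thm:main}.

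\section{Conclusion}
The worst-case sample cost of estimating a robust action-value function from a warm start is determined by the depth of the prediction. Calibrating logarithmically many depths gives a certificate that holds at all times and attains this cost up to logarithmic factors. The optimal rate uses replay, and our model-free version loses a factor of the depth. Whether that factor can be removed with $O(|\Z|)$ memory remains open.

\end{document}
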